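# The Complexity of Learning Branches of Modulo Trees and Artin's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ott and Stephan asked whether an infinite branch of a modulo tree $T_{p,P}$ can be learned from branch and membership queries in time polynomial in $\log p+|P|$. Assuming the generalized Riemann hypothesis (GRH), we show that trying all moduli is essentially optimal. For deadend free trees with prime modulus $p\le X$ and $|P|=O(\log X)$, even a randomized learner has to write down queries of total length $\Omega(X/\log X)$. Under GRH we also obtain the lower bound $\Omega(X^{1/20})$ for a single forbidden residue, and $\Omega(\sqrt X/\log^2X)$ for a fixed set of four residues which is known to the learner. If a prime construction from a recent preprint is used instead of GRH, the first bound is unchanged and the other two remain superpolynomial in $\log X$. Conversely, we prove without any hypothesis that a superpolynomial lower bound on the query length for prime moduli and one forbidden residue implies that 2 is a primitive root modulo infinitely many primes.

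## 1 Introduction

In [15] Ott and Stephan introduced a query model for learning infinite branches of finite-state trees. Their *modulo trees* $T_{p,P}$ are given by a modulus $p$ and a set $P$ of forbidden residues. Such a tree may need about $p$ states, but it has a description of length polynomial in $n=\log p+|P|$. The question is whether a learner can profit from this short description.

They state four results about it:

- A branch can be learned efficiently if $p$ is known [15, Theorem 10].
- The same holds if more than $|P|$ minimal nonmembers of the tree are given [15, Theorem 11].
- Polynomially many short membership queries do not suffice, even for prime $p$ and $|P|=1$ [15, Theorem 12].
- For branch and membership queries together, [15, Theorem 13] addresses the number of queries, but not their length.

Whether both kinds of queries together permit efficient learning was left open.

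Here we answer this question negatively, given a supply of primes modulo which 2 has large order. GRH provides such primes, and so does a construction in the preprint [14]. Under either assumption, the optimal running time for $|P|=O(\log p)$ is $p$, up to polylogarithmic factors (Corollary 11). Thus the short description does not help, even for deadend free trees.

Under the same assumptions, no efficient learner exists when $P$ is known and has four elements (Theorem 14). So "more than $|P|$" in [15, Theorem 11] cannot be relaxed to "at least $|P|$". Nor does one exist for $|P|=1$ (Theorem 17), which extends [15, Theorem 12] to branch queries. Finally, we show that a number theoretic input of this kind cannot be avoided for prime moduli: the last extension *implies* the infinitude part of Artin's primitive root conjecture for the base 2 (Corollary 20).

The idea is as follows. If the nodes $u$ and $uv$ have the same residue, then $uv^\omega$ visits only few residues. But a learner who finds such a pair has found a multiple of $p$. If the residues differ, then $uv^\omega$ typically visits a constant fraction of all residues, and therefore meets $P$.

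We know of no published work after [15] on the running time for modulo trees. Whether $u0^\omega$ meets a given residue is the question behind the two-variable Artin problem, see [13]. General periods lead to unions of shifted cosets, which we handle with cyclotomic numbers [3], Weil's bound [1, 11] and the Brun–Hooley sieve [4]. These tools and the existence of the required primes are due to others. What is new is their connection with branch learning, and the resulting bounds.

## 2 Learning Branches of Modulo Trees

For a word $u=b_1\dots b_s\in\{0,1\}^*$ let $[u]$ be the number with binary expansion $1b_1\dots b_s$. We write $\log$ for the binary logarithm. In all asymptotic statements, $X$ is sufficiently large.

**Definition 1** ([15])**.** For $p>0$ and $P\subseteq\{0,\dots,p-1\}$, the tree $T_{p,P}$ consists of the words $u$ which have no prefix $u'$, including $u$ itself, with $([u']\bmod p)\in P$. It is a *modulo tree* if it is infinite. It is *deadend free* if each of its nodes has a successor in the tree. A *minimal nonmember* is a word outside the tree whose proper prefixes all lie in the tree.

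If $P$ contains neither the residue 1 nor two cyclically consecutive residues, then $T_{p,P}$ is a deadend free modulo tree.

Let $G_p$ be the directed graph on the residues modulo $p$ with edges $y\to2y+b$, labelled by $b\in\{0,1\}$. This is a generalized de Bruijn graph, see [9]. The infinite branches of $T_{p,P}$ are the labels of the infinite walks which start at 1 and avoid $P$.

### 2.1 Query Learning Model

A *lasso* is a pair $(u,v)$ of words with $v$ nonempty. It represents $uv^\omega$. A *membership query* asks whether a word is in the target tree, and a *branch query* asks whether a lasso represents an infinite branch. Both are answered by "yes" or "no". The learner has to output a lasso which is a branch. All words are written out letter by letter.

**Definition 2.** The *size* of a word $u$ is $|u|+1$, and that of a lasso $(u,v)$ is $|uv|+1$. The *cost* of a run is the total size of its queries and its output. A class of trees *needs cost* $W$ if, for every randomized learner, there is a tree in the class on which the learner outputs a branch within cost $W$ with probability at most $1/2$.

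The cost is a lower bound for the running time, up to a constant factor. In our lower bounds the learner may know $X$ and may perform arbitrary computations. We use a probabilistic form of the usual adversary argument, cf. [2].

**Lemma 3.** *Let $T$ be a random tree from a finite class $\mathcal C$, and let $T_0$ be a fixed set of words. Suppose that for every $z\le W$:*

1. *each word of size $z$ lies in the symmetric difference of $T$ and $T_0$ with probability at most $z/(2W)$;*
2. *each lasso of size $z$ is a branch of $T$ with probability at most $z/(2W)$.*

*Then $\mathcal C$ needs cost $W$.*

*Proof.* Fix the random bits of the learner. Answer its membership queries according to $T_0$, and its branch queries by "no". List its queries and its output as long as their total size is at most $W$.

This list does not depend on $T$. So, with probability at least $1/2$, the tree $T$ agrees with $T_0$ on all listed words and has no listed lasso as a branch. In that case the true run begins in the same way, and it does not succeed within cost $W$. Averaging over the random bits gives the claim. ∎

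The upper bound is a direct consequence of [15, Theorem 10]. That theorem provides a learner $M$ which, given $p$, finds a branch of a modulo tree $T_{p,P}$ from membership queries in time polynomial in $n=\log p+|P|$.

**Theorem 4.** *Modulo trees can be learned deterministically from branch and membership queries in time $p\cdot\mathrm{poly}(n)$, without additional information.*

*Proof.* In stage $s=1,2,\dots$, run $M$ with each modulus $q\le2^s$ for $\lfloor2^s/q\rfloor$ steps. Test each output by a branch query, and stop at the first "yes". Stage $s$ takes time $2^s\,\mathrm{poly}(s)$. The search succeeds as soon as $2^s/p$ exceeds the running time of $M$ for the true modulus. ∎

### 2.2 Suitable Moduli

For an odd prime $p$ let $\iota(p)$ be the index of $\langle2\rangle$ in $\mathbb F_p^*$. So $\iota(p)=1$ means that 2 is a primitive root. We isolate the two statements about primes on which the lower bounds rest.

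**Definition 5.**

* Statement **(A)** says that there are constants $c>0$ and $K\ge1$ such that, for all large $X$, at least $cX/\log^2X$ primes $p\in[cX,X]$ have $\iota(p)\le K$ and a prime factor $Q_p>X^{2/3}$ of $p-1$.
* Let $Z=Z(X)$ satisfy $2\le Z\le X^{1/4}$. Statement **(B$_Z$)** says that there is a constant $c>0$ such that, for all large $X$, at least $cX/\log^2X$ primes $p\in(X/\log^2X,X]$ have $\iota(p)=1$ and all prime factors of $(p-1)/2$ greater than $Z$.

By GRH we mean the Riemann hypothesis for Dedekind zeta functions. The next lemma combines known results. Its second part follows the argument of [6, 7]; compare also [12].

**Lemma 6.** *GRH implies* (A), *and also* (B$_Z$) *with $Z=X^{1/4}$.*

*Proof.* By Fouvry's theorem [5] there is $c_0>0$ such that, for at least $c_0\pi(X)$ primes $p\le X$, the number $p-1$ has a prime factor above $X^{2/3}$. Under GRH, for fixed $K$, the number of primes $p\le X$ with $\iota(p)>K$ is $O(\pi(X)/K)+o(\pi(X))$, with an absolute implied constant [10, Theorem 23]. Choosing $K$ large and $c$ small gives (A).

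By [7, Lemma 1] there are $\beta>1/4$ and $\delta>0$ such that $\Omega(X/\log^2X)$ primes $p\le X$ have the following properties. We have $p\equiv3\pmod{16}$, and $m=(p-1)/2$ is either prime or a product $q_1q_2$ of primes with $m^\beta\le q_1\le m^{1/2-\delta}$.

Discard the $O(X/\log^3X)$ primes up to $X/\log^2X$. For the others, all prime factors of $m$ exceed $X^{1/4}$. Since 2 is a quadratic nonresidue, $\iota(p)$ is odd. If $\iota(p)>1$, there are two possibilities.

First, the largest prime factor of $m$ may divide $\iota(p)$. Then $p$ divides $2^j-1$ for some $j\le2X^{1/2-\delta}$. There are $O(X^{1-2\delta})$ such primes.

Second, $q_1$ may divide $\iota(p)$. Under GRH, an odd prime $q$ divides $\iota(p)$ for
$$\frac{\mathrm{li}(X)}{q(q-1)}+O(\sqrt X\log(qX))$$
primes $p\le X$ [8]. The sum over $X^{1/4}<q\le X^{1/2-\delta}$ is $O(X^{3/4}+X^{1-\delta}\log X)$.

Both losses are $o(X/\log^2X)$, which gives (B$_Z$). ∎

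**Remark 7.** The preprint [14] obtains suitable primes without any hypothesis. Take the base 2 and the progression $3\bmod8$ in the proof of its main theorem [14, Section 2]. This yields $\Omega(x/\log^2x)$ primes $p\in(x,2x)$ with $\iota(p)=1$ and $p-1=2rQ$. Here $Q>x^{0.9}$ is prime, and all prime factors of $r$ exceed $\exp((\ln x)^{0.1})$. With $x=X/2$ we get (A), and (B$_Z$) for $Z=\exp((\ln(X/2))^{0.1})$.

Proofs of GRH itself have also been announced, see [16]. We have not verified these preprints, and therefore keep the dependence visible in our statements.

### 2.3 Complexity of Learning with an Unknown Modulus

For a lasso $(u,v)$ of size $z$ we always write
$$\ell=|v|,\qquad N=[uv]-[u],\qquad\text{so that }0<N<2^z.$$
The lasso *visits* the residues of the prefixes of $uv^\omega$. These residues contain a union of shifted cosets.

**Lemma 8.** *Let $p$ be an odd prime which divides neither $N$ nor $2^\ell-1$. Put $\alpha=N/(2^\ell-1)\in\mathbb F_p^*$ and $H=\langle2^\ell\rangle$. There is a walk $y_0,y_1,\dots$ in $G_p$ with $y_{j+\ell}=y_j$ such that the lasso visits all of $y_j+2^j\alpha H$, for every $j\ge0$.*

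*Proof.* Write $v^\omega=b_1b_2\dots$. In $\mathbb F_p$ put $x_j=[ub_1\dots b_j]$ and $y_j=x_j-2^j\alpha$. Then $y_{j+1}=2y_j+b_{j+1}$ and $y_\ell-y_0=N-(2^\ell-1)\alpha=0$. Hence the walk has period $\ell$, and $x_{j+i\ell}=y_j+2^j\alpha\,2^{i\ell}$ for all $i\ge0$. ∎

The learner has some control over the shifts $y_j$ and could try to make the shifted cosets overlap. The next lemma shows that this gains only a constant factor, up to index $p^{1/3}$. This exponent matches the exponent $2/3$ in (A). The variance computation in the proof is classical, cf. [3].

**Lemma 9.** *Let $p$ be an odd prime, and let $H\le\mathbb F_p^*$ have order $h$ and index $d\le p^{1/3}$. For distinct cosets $C_1,\dots,C_e$ of $H$ and arbitrary $y_1,\dots,y_e\in\mathbb F_p$,*
$$\Bigl|\bigcup_{j=1}^e(y_j+C_j)\Bigr|\ge\frac{eh}4.$$

*Proof.* For cosets $A,B$ let $c(A,B)=|\{s\in A:s+1\in B\}|$. These $d^2$ numbers have mean $\mu=(p-2)/d^2$.

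The sum of their squares counts the pairs $s,s'\notin\{0,-1\}$ with $s'=gs$ and $s'+1=g'(s+1)$ for some $g,g'\in H$. There are $p-2$ pairs with $s=s'$. If $s\ne s'$, then $g,g'\ne1$, and the equation $(g-g')s=g'-1$ has at most one solution $s$. Therefore
$$\sum_{A,B}(c(A,B)-\mu)^2\le p-2+(h-1)^2-(h-1/d)^2<p.\tag{1}$$

Put $S_j=y_j+C_j$ and fix $i$. If $j\ne i$ and $y_j=y_i$, then $S_i\cap S_j$ is empty. If $t=y_i-y_j\ne0$, the substitution $s=(x-y_i)/t$ shows that
$$|S_i\cap S_j|=c(C_i/t,\,C_j/t).$$
Different $j$ give different pairs of cosets here, because the quotients $C_j/C_i$ differ. By (1), the Cauchy–Schwarz inequality and $e\le d$,
$$\sum_j|S_i\cap S_j|\le h+d\mu+\sqrt{dp}\le h+h+p/d\le4h.$$
A second application of Cauchy–Schwarz gives
$$\Bigl|\bigcup_jS_j\Bigr|\ge\frac{(eh)^2}{\sum_{i,j}|S_i\cap S_j|}\ge\frac{eh}4.\qquad∎$$

**Theorem 10.** *Assume* (A). *There is a constant $C$ such that the class of deadend free modulo trees $T_{p,P}$ with prime $p\le X$ and $|P|\le C\log X$ needs cost $\Omega(X/\log X)$.*

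*Proof.* Choose $p$ uniformly from the primes provided by (A). Let $P$ consist of $k=\lceil8K\ln X\rceil$ independent uniform residues. With probability at least $1-(k+k^2)/p\ge1/2$, the set $P$ contains neither 1 nor two consecutive residues. Conditioning on this event puts the tree in our class and at most doubles every probability. So it suffices to estimate probabilities before conditioning.

We apply Lemma 3 with $T_0=\{0,1\}^*$. A word of size $z$ has $z$ prefixes. It is outside the tree with probability at most $zk/(cX)=O(z\log X/X)$.

Now fix a lasso of size $z\le X$. We first exclude the primes with $p\mid N$ or $Q_p\mid\ell$. At most $z/\log(cX)$ of our primes divide $N$. The number $\ell<X$ has at most one prime factor $Q>X^{2/3}$. If it has one, then $z>X^{2/3}$, and at most $X^{1/3}\le z/\log X$ primes $p\le X$ satisfy $Q\mid p-1$. Altogether we exclude $O(z/\log X)$ primes, which have total probability $O(z\log X/X)$.

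Let $p$ be any other prime. Put $t=(p-1)/\iota(p)$ and $e=\gcd(\ell,t)$. The group $H=\langle2^\ell\rangle$ has order $t/e$ and index $d=\iota(p)e$. This index divides $p-1$ and is not divisible by $Q_p$. Hence
$$d\le(p-1)/Q_p<p^{1/3}.$$
In particular $H$ is nontrivial, so Lemma 8 applies.

The cosets $2^j\alpha H$ for $0\le j<e$ are distinct. By Lemma 9, the lasso visits at least $t/4\ge p/(8K)$ residues. The set $P$ avoids them with probability at most $(1-1/(8K))^k\le1/X$.

Thus both probabilities in Lemma 3 are $O(z\log X/X)$, and we may take $W$ to be a small constant times $X/\log X$. ∎

Together with Theorem 4 this determines the complexity.

**Corollary 11.** *Assume GRH or the result of [14] quoted in Remark 7. Let $C$ be a sufficiently large constant. The optimal time for learning branches of modulo trees with $p\le X$ and $|P|\le C\log X$ lies between $\Omega(X/\log X)$ and $X(\log X)^{O(1)}$. For the modulo trees with $\log p+|P|\le n$ it is $2^{\Theta(n)}$. Both statements hold for deterministic and for bounded-error randomized learners.*

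## 3 Modulo Trees with Few Forbidden Residues

In Theorem 10, logarithmically many random residues make every fixed lasso unlikely to succeed. This argument fails if $|P|$ is constant. It also fails if the learner sees $P$ before choosing its lassos. In this section we overcome each of these obstacles by using many positions of the period at once.

Throughout the section we assume (B$_Z$), and $\Pi$ is the set of primes which it provides. We write $\chi$ for the Legendre symbol modulo $p$.

Call $p\in\Pi$ *exceptional* for a lasso if $p\mid N$ or $\gcd(\ell,p-1)>2$. In the second case, $\ell$ and $p-1$ share a prime factor above $Z$. The number $\ell$ has at most $\ell/Z$ divisors above $Z$, and each of them divides $p-1$ for at most $X/Z$ primes. So, for a lasso of size $z$, the fraction of exceptional primes in $\Pi$ is at most
$$\frac{z+zX/Z^2}{|\Pi|}=O\!\left(\frac{z\log^2X}{Z^2}\right).\tag{2}$$

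**Lemma 12.** *Let $p\in\Pi$ be nonexceptional for a lasso. There are a periodic walk $y_0,y_1,\dots$ in $G_p$ and a sign $\sigma$, depending only on $p$ and the lasso, with the following property. If the lasso is a branch of $T_{p,P}$, then*
$$\chi(a-y_j)\in\{0,\sigma(-1)^j\}\qquad\text{for all }a\in P\text{ and }j\ge0.$$

*Proof.* Since 2 is a primitive root, $\chi(2)=-1$, and $H=\langle2^\ell\rangle$ has index $\gcd(\ell,p-1)\le2$. So $H$ contains all nonzero squares. By Lemma 8, the lasso visits every $a$ with $\chi(a-y_j)=\chi(\alpha)(-1)^j$. Take $\sigma=-\chi(\alpha)$. ∎

Let $Y$ be the power of two with $X/(4\log^2X)<Y\le X/(2\log^2X)$, and put $I=\{Y,\dots,2Y-1\}$. All elements of $I$ are smaller than all primes in $\Pi$.

Fix $p\in\Pi$ and choose $a\in I$ uniformly. For $y\in\mathbb F_p$ define the random sign $\xi_y=\chi(a-y)$ if $y\ne a$, and $\xi_y=1$ if $y=a$. It is well known that such signs are almost independent [1].

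We write $\mathbb E^*$ for the expectation when the $\xi_y$ are replaced by independent uniform signs. Polynomials in the $\xi_y$ are always reduced by $\xi_y^2=1$. The sum $\|F\|$ of the absolute values of the coefficients of $F$ is a submultiplicative norm. Put
$$\eta=X^{-1/2}\log^5X.$$

**Lemma 13.**

1. *If $F$ has degree at most $\log X$, then $|\mathbb EF-\mathbb E^*F|\le\eta\|F\|$.*
2. *Let $y_1,\dots,y_r$ be distinct, with $r\le\log X$, and let $\sigma_1,\dots,\sigma_r$ be signs. The probability that $\chi(a-y_j)\in\{0,\sigma_j\}$ for all $j$ is at most $2^{-r}+2\eta$.*

*Proof.* We use the incomplete form of Weil's bound [11]: for $r\ge1$ distinct residues $y_j$, the sum of $\chi(\prod_j(a-y_j))$ over at most $p$ consecutive integers $a$ is $O(r\sqrt p\log p)$. Replacing the zero values of $\chi$ changes at most $r$ terms. Hence a nonconstant monomial of degree at most $\log X$ has expectation $O(X^{-1/2}\log^4X)$. This proves the first part.

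For the second part, apply the first to $\prod_j(1+\sigma_j\xi_{y_j})/2$, which has norm 1. Then add the probability, at most $r/Y\le\eta$, that $a$ is one of the $y_j$. ∎

### 3.1 Known Residues

Knowing $p$ but not $P$ suffices for efficient learning. The following example shows that knowing $P$ but not $p$ does not suffice. We choose $P$ such that, for many primes, *no* walk has the sign pattern of Lemma 12.

**Theorem 14.** *Assume* (B$_Z$). *For every large $X$ there are a set $P$ of four integers and a set $\Pi'$ of primes, with $\max P<p\le X$ for all $p\in\Pi'$, such that:*

1. *each $T_{p,P}$ with $p\in\Pi'$ is a deadend free modulo tree, and the four words $u$ with $[u]\in P$ are minimal nonmembers of it;*
2. *the class $\{T_{p,P}:p\in\Pi'\}$ needs cost $\Omega(Z^2/\log^2X)$.*

*Proof.* Choose $a_1,\dots,a_4\in I$ independently and uniformly. Call a walk $y_0,y_1,\dots$ in $G_p$ *alternating* if $\chi(a_i-y_j)\in\{0,(-1)^j\}$ for all $i$ and $j$. Call $p\in\Pi$ *bad* if $G_p$ has an infinite alternating walk.

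Put $w=\lfloor\frac12\log X\rfloor$. If $p$ is bad, then $G_p$ has

* an alternating walk of $w$ distinct vertices, or
* an alternating walk of $r<w$ distinct vertices, with an edge from its last vertex to its first.

Indeed, suppose that the first $w$ vertices of an infinite alternating walk are not distinct, and let $y_j=y_{j+r}$ be the first repetition. Take $y_j,\dots,y_{j+r-1}$ if $j$ is even, and $y_{j+1},\dots,y_{j+r}$ if $j$ is odd.

There are at most $p2^w$ candidates of the first kind. For each $r$ there are at most $2^r$ candidates of the second kind: since $0<2^r-1<p$, the label of a closed walk of length $r$ determines its starting point.

Write $f(r)=2^r(2^{-r}+2\eta)^4=8^{-r}(1+2^{r+1}\eta)^4$. By Lemma 13,
$$\Pr[p\text{ is bad}]\le Xf(w)+\sum_{r=1}^{w-1}f(r).$$
Uniformly for $r\le w/2$ we have $f(r)=(1+o(1))8^{-r}$. For all $r\le w$ we have $f(r)=O(8^{-r}\log^{20}X)$. Since $8^{-w}=O(X^{-3/2})$, the probability is at most $1/7+o(1)\le1/6$.

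By Markov's inequality, with probability at least $2/3$ at most half of the primes in $\Pi$ are bad. With probability $1-o(1)$, any two of the $a_i$ differ by at least 2. Fix a set $P=\{a_1,\dots,a_4\}$ with both properties, and let $\Pi'$ consist of the primes which are not bad.

The trees are deadend free modulo trees. If $[u]\in P$, then every proper prefix of $u$ has a value below $Y$, and thus lies in the tree. This proves the first assertion.

For the second, choose $p\in\Pi'$ uniformly. Suppose that a lasso is a branch and $p$ is nonexceptional for it. Then Lemma 12 gives an infinite alternating walk, after dropping the first vertex if $\sigma=-1$. This is impossible. So by (2), a lasso of size $z$ is a branch with probability $O(z\log^2X/Z^2)$.

Let $T_0$ consist of the words which have no prefix $u'$ with $[u']\in P$. Then $T_{p,P}\subseteq T_0$. A word in $T_0$ of size $z$ lies outside $T_{p,P}$ only if $p$ divides one of the $4z$ nonzero numbers $[u']-a_i$, where $u'$ is a prefix of the word. The negative ones are smaller than $p$ in absolute value, and the positive ones have at most $z$ prime factors each. For $z\le Z^2$, the probability is therefore at most
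$$4z^2/|\Pi'|=O(z\log^2X/Z^2),$$
where we used $Z^4\le X$. Lemma 3 completes the proof. ∎

### 3.2 A Single Residue

For $|P|=1$ the preceding union bound breaks down. A cycle of even length $r$ has alternating signs with probability about $2^{1-r}$, and for small $r$ there are about $2^r/r$ cycles of this length. So the expected number of alternating cycles grows like a harmonic sum. The same happens when one counts the small prime factors of a random integer, and we use a sieve to find residues for which no short cycle alternates.

By a *cycle* we mean a simple directed cycle. First we need that short cycles do not meet.

**Lemma 15.** *If a closed walk in $G_p$ visits $r$ distinct vertices and $4^r\le p$, then it runs around a single cycle.*

*Proof.* The edges of the walk form a strongly connected graph. If this graph is not a cycle, then it contains both outgoing edges of some vertex $y$. So there are closed walks at $y$ with labels $v_0$ and $v_1$ of length at most $r$, where $v_b$ starts with the letter $b$.

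The words $v_0v_1$ and $v_1v_0$ are different, have the same length, and both lead from $y$ to $y$. Hence their binary values are different, but congruent modulo $p$. This is impossible, since both values lie in $[0,4^r)$. ∎

Put $L=\lfloor(\log X)/19\rfloor$, and call a cycle *short* if its length is at most $L$. Call $a\in I$ *admissible* for $p$ if $a$ lies on no short cycle, and the signs $\chi(a-y)$ alternate along no short cycle of even length.

**Lemma 16.** *For each $p\in\Pi$, at least a fraction $1/\log^2X$ of the elements of $I$ is admissible.*

*Proof.* Since $16^L\le p$, Lemma 15 shows that distinct short cycles are disjoint. As in the proof of Theorem 14, there are at most $2^r$ closed walks of length $r\le L$. So there are at most $2^r/r$ cycles of this length.

For a short cycle $C=(y_1,\dots,y_r)$ of even length let
$$e_C=\prod_{i=1}^{r-1}\frac{1-\xi_{y_i}\xi_{y_{i+1}}}2.$$
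This is the indicator of alternation along $C$. It has degree at most $r$ and norm at most 1. Under $\mathbb E^*$ these indicators are independent, and $\mathbb E^*e_C=2^{1-r}\le1/2$.

We apply the Brun–Hooley sieve [4]. Put $J=\lceil\log L\rceil$ and $L_j=L/2^{j-1}$. For $1\le j\le J$, let block $j$ consist of the cycles of even length $r\in(L_j/2,L_j]$. The blocks partition the short cycles of even length. Block $j$ contains at most $2^{L_j}-1$ cycles, and
$$\sum_{C\text{ in block }j}\mathbb E^*e_C\le\sum_{L_j/4<s\le L_j/2}\frac1s\le1.\tag{3}$$

Let $S_j$ be the sum of the $e_C$ in block $j$, and let $V_j$ be the indicator of $S_j=0$. Put
$$U_j=\sum_{i=0}^{2j}(-1)^i\binom{S_j}{i},\qquad D_j=\binom{S_j}{2j+1}.$$
For $S_j\ge1$ we have $U_j=\binom{S_j-1}{2j}$. Hence $V_j\le U_j\le V_j+D_j$ always holds. Replacing the factors one at a time gives
$$\prod_jV_j\ \ge\ F:=\prod_jU_j-\sum_jD_j\prod_{i\ne j}U_i.$$

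We first estimate $\mathbb E^*F$. Since $1-g\ge4^{-g}$ for $0\le g\le1/2$, inequality (3) gives $\mathbb E^*U_j\ge\mathbb E^*V_j\ge1/4$. The expression $\binom{S_j}{i}$ is the sum of all products of $i$ distinct indicators from block $j$. So (3) also gives $\mathbb E^*D_j\le1/(2j+1)!$. By the independence of the blocks,
$$\mathbb E^*F\ge4^{-J}\Bigl(1-4\sum_{j\ge1}\frac1{(2j+1)!}\Bigr)\ge4^{-J-1}\ge\frac1{16L^2}.$$

Next we pass to the true signs. The polynomial $U_j$ has degree at most $2jL_j$ and norm at most $2^{2jL_j}$. The same bounds hold for $D_j$, with $2j+1$ in place of $2j$. Since $\sum_j2jL_j\le8L$, the polynomial $F$ has degree at most $9L$ and norm at most $(J+1)2^{9L}$. Lemma 13 gives
$$|\mathbb EF-\mathbb E^*F|=O(X^{-1/38}\log^6X).$$

Finally, at most $2^{L+1}$ vertices lie on short cycles. So the fraction of admissible elements is at least $\mathbb EF-2^{L+1}/Y\ge1/(32L^2)\ge1/\log^2X$. ∎

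**Theorem 17.** *Assume* (B$_Z$). *The class of deadend free modulo trees $T_{p,\{a\}}$ with prime $p\le X$ needs cost*
$$\Omega\bigl(\min\{X^{1/20},\,Z^2/\log^2X\}\bigr).$$

*Proof.* Choose $p\in\Pi$ uniformly, and then choose $a$ uniformly among the elements admissible for $p$. Let $T_0=\{0,1\}^*$. By Lemma 16, a word of size $z$ is outside the tree with probability at most $z\log^2X/Y=O(z\log^4X/X)$.

Fix a lasso of size $z$. The probability that $p$ is exceptional is bounded by (2). For a nonexceptional $p$, consider the periodic walk of Lemma 12, which does not depend on $a$.

Suppose that this walk visits at most $L$ vertices. By Lemma 15 it runs around a short cycle, and $a$ does not lie on this cycle. If the lasso were a branch, we would have $\chi(a-y_j)=\sigma(-1)^j$ for all $j$. Then the cycle would have even length and alternating signs, which contradicts admissibility.

Otherwise, apply the second part of Lemma 13 to $L$ distinct vertices of the walk. Conditioning on admissibility increases the probability by a factor of at most $\log^2X$. So the lasso is a branch with probability at most
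$$(2^{-L}+2\eta)\log^2X=O(X^{-1/20}).$$

Both probabilities in Lemma 3 are thus $O\bigl(z(X^{-1/20}+\log^2X/Z^2)\bigr)$, and the claim follows. ∎

Inserting the primes of Section 2.2, we obtain the following bounds. We do not claim that their exponents are optimal.

**Corollary 18.**

1. *Under GRH, the class of Theorem 14 needs cost $\Omega(\sqrt X/\log^2X)$, and the class of Theorem 17 needs cost $\Omega(X^{1/20})$.*
2. *Given the result of [14] quoted in Remark 7, both classes need cost $\exp((\ln X)^{0.1})$.*

The set $P$ is the same for all trees in Theorem 14. So that bound holds even if the learner receives $P$ together with one minimal nonmember for each of its elements.

In [15, Theorem 12] the learner is also told an $m$ with $2^m<p<2^{m+1}$. This information does not restore polynomial cost, since one could dovetail over all $m\le\log X$ and test the outputs by branch queries.

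## 4 Lower Bounds Imply Primitive Roots

It is natural to look for an elementary proof which avoids Section 2.2. The next theorem shows that every strong lower bound on the cost for prime moduli has to produce primes of small index. It uses no unproved hypothesis. Let $A(X,k)$ be the number of odd primes $p\le X$ with $\iota(p)\le k$.

**Theorem 19.** *For all $X\ge2$ and $k\ge1$ there is a deterministic learner which finds a branch of every modulo tree $T_{p,P}$ with prime $p\le X$ and $|P|\le k$ at cost*
$$(1+A(X,k))\cdot\mathrm{poly}(k+\log X).$$

*Proof.* To *try* a modulus $q$ means to run the learner $M$ of Section 2.1 with parameter $q$, and to test its output by a branch query. We stop $M$ after a number of steps which is polynomial in $k+\log X$ and suffices if $q=p$.

The learner first tries 2 and all primes counted by $A(X,k)$. If this fails, then $\iota(p)\ge k+1$. In this case the set
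$$B=\{2^ja\bmod p:a\in P,\ j\ge0\}$$
has at most $kp/(k+1)$ elements. If $u$ is in the tree and its residue is outside $B$, then $u0^\omega$ is a branch.

Put $m=\lceil\log X\rceil$. From any vertex of $G_p$, a uniform word of length $m$ leads to each residue with probability at least $\lfloor2^m/p\rfloor/2^m\ge1/(2p)$. So it leads outside $B$ with probability at least $1/(2k+2)$. There are at most $X^2(X+1)^k$ choices for $p$, $P$ and the starting vertex. By a union bound, there is a fixed list $w_1,\dots,w_s$ of $s=O(k^2m)$ words of length $m$ such that, for every choice with $\iota(p)>k$, some $w_i$ leads outside $B$.

The learner maintains a set $R$ of minimal nonmembers, which is empty at first. In each round it chooses a word $u$ which has no prefix in $R$, and whose length is the maximal length in $R$. Such a word exists since the tree is infinite. In the first round $u$ is the empty word.

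The learner then asks the branch queries $(uw_i,0)$ for all $i$. If all of them fail, some $uw_i$ is outside the tree. Membership queries for the prefixes of the words $uw_i$ then find a minimal nonmember. By the choice of $u$ it is new, and it is added to $R$.

After $k+1$ unsuccessful rounds, $R$ contains $k+1$ words of length at most $(k+1)m$. Their residues all lie in $P$. So $p$ divides $[r]-[r']\ne0$ for some $r,r'\in R$. These differences have $O(k^3m)$ prime divisors altogether, and the learner tries all those up to $X$. ∎

Theorem 19 bounds the cost only. It makes no claim about the time needed to find the list or to factor the differences. For $k=1$, the number $A(X,k)$ counts exactly the primes with primitive root 2.

**Corollary 20.** *Suppose that modulo trees with prime modulus $p\le X$ and one forbidden residue cannot be learned deterministically at cost polynomial in $\log X$, by learners which know $X$. Then 2 is a primitive root modulo infinitely many primes. If these trees need cost $\Omega(X^\varepsilon)$ for some $\varepsilon>0$, then there are at least $X^{\varepsilon-o(1)}$ such primes up to $X$.*

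In the same way, the conclusion of Theorem 10 implies that at least $X/(\log X)^{O(1)}$ primes $p\le X$ have $\iota(p)=O(\log X)$.
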